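# How Many Gaussians Does a Posterior Need? A Volume Law for Tame Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture methods for Bayesian inversion require a choice of the number $K$ of components. We show that one geometric quantity determines the best accuracy attainable with each $K$. Attach to each parameter value the largest ellipsoid, centered there, on which the log-posterior changes by at most one. Let $P(K)$ be the largest posterior mass of a region whose volume, measured in these ellipsoids, is at most $K$.

For every tame (o-minimally definable) family of densities on $\mathbb R^d$, the best total variation error is $1-P(K)$, up to an additive $\eta$ and a factor $C\eta^{-d-2}$ in $K$. For polynomial log-densities, the best reverse Kullback–Leibler divergence is $-\log P(K)$ up to an additive constant. The constants depend on the family, including $d$, but are uniform in $K$, the data and the noise level. Overlapping modes, singular solution sets and, in total variation, discontinuous forward models are allowed.

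For analytic forward maps whose posterior concentrates on a regular solution manifold, we deduce the exact power of the noise level that governs the number of components, with no assumption on curvature. For polynomial forward maps, a geodesically convex correction of the Kalman covariance attains this order.

*Keywords:* Bayesian Inverse Problems, Gaussian Mixtures, Variational Inference, Kalman Methodology, Tame Geometry.

## 1. Introduction

This paper characterizes the approximation power of Gaussian mixtures for a broad class of posteriors in fixed dimension.

### 1.1 Context

Let $\theta\in\mathbb R^d$ be observed through a forward map $\mathcal G:\mathbb R^d\to\mathbb R^{N_y}$, with Gaussian noise of covariance $\Sigma_{\rm obs}$. Given data $y$ and prior $\mathcal N(r_0,\Sigma_0)$, the posterior density is
$$
\pi\propto e^{-\Phi_R},\qquad \Phi_R=\tfrac12|F|^2,\qquad
F(\theta)=\begin{bmatrix}\Sigma_{\rm obs}^{-1/2}(\mathcal G(\theta)-y)\\ \Sigma_0^{-1/2}(\theta-r_0)\end{bmatrix}. \tag{1}
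$$
We study
$$
\mathrm{TV}_K=\inf_\rho \tfrac12\|\rho-\pi\|_1,\qquad \mathrm{KL}_K=\inf_\rho \mathrm{KL}[\rho\Vert\pi],
$$
where $\rho$ ranges over mixtures of at most $K$ nondegenerate Gaussians with arbitrary weights, means and covariances. These numbers limit the accuracy of every method whose output is such a mixture.

### 1.2 Guiding Motivations

Chen, Huang, Huang, Reich and Stuart [1] introduced Gaussian Mixture Kalman Inversion (GMKI), and they suggest choosing $K$ according to the number of modes. They report two difficulties. Errors persist where modes overlap. The method also fails on a posterior concentrated near a circle, where a gradient-based mixture method succeeds.

This raises two questions. Which property of a posterior determines the number of components it needs? And which covariances should these components have, when the Kalman covariance is inadequate?

### 1.3 Key Ingredients

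A single Gaussian can represent a region on which $\log\pi$ is roughly constant, provided that the region is roughly an ellipsoid. This suggests counting such ellipsoids. Two obstacles stand in the way.

First, a mixture might make good use of components on which $\pi$ varies wildly. An erosion estimate for level sets excludes this.

Second, the best ellipsoids may be very eccentric, and their orientations may change abruptly. They could then overlap heavily, as the tubes of a Kakeya set do, and cover little of the posterior. Our main technical result, Lemma B.1, excludes this for tame densities. It shows that moving each point a fraction $\delta$ of the way across its ellipsoid changes $\pi$ by $O(\delta)$ in total variation. No bound on the derivatives of the displacement is needed.

### 1.4 Contributions

1. For tame families, we characterize $\mathrm{TV}_K$ for every $K$, up to an additive $\eta$ and a factor $C\eta^{-d-2}$ in $K$. The lower bound holds for arbitrary log-concave components (Theorem 1).
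2. For polynomial log-densities, we determine $\mathrm{KL}_K$ for every $K$, up to an additive constant depending only on dimension and degree (Theorem 2).
3. For analytic forward maps with a connected regular solution manifold and no escape of mass, the number of components needed at noise level $\sigma$ has order $\sigma^{-\beta}$ for an explicit rational $\beta$. We also treat several solution branches, and bound $\beta$ by curvature ranks (Theorem 3, Proposition 4).
4. On curved solution manifolds of codimension $N_y$, mixtures with Kalman covariances fail for every $K$ as $\sigma\to0$. For polynomial forward maps, we give a convergent covariance flow that corrects them (Propositions 5 and 6).
5. For a cubic forward map with a singular solution set, we show that the limiting error decreases linearly in $\log K/\log(1/\sigma)$. Thus there need not be any critical number of components (Section 5.2).

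### 1.5 Literature Review

#### 1.5.1 Gaussian Mixture Methods

Gaussian sum approximations in filtering go back to Alspach and Sorenson [2]. Che et al. [3, 4] improve on [1] with derivative-free variational schemes, which handle curved posteriors well in experiments. The convergence results in [4] concern Gaussian and well-separated Gaussian mixture targets.

#### 1.5.2 Approximation by Mixtures

The closest work on inverse problems is by Lu, Stuart and Weber [5]. They show that one Gaussian per mode suffices in the small-noise limit, for finitely many nondegenerate modes. Berenfeld, Rosa and Rousseau [6] prove approximation upper bounds for smooth densities near smooth manifolds.

Jaakkola and Jordan [7] observed that mixing $K$ components improves the variational objective by at most $\log K$. Huix et al. [8] and Ma, Wu and Yang [9] obtain rates for targets that are themselves Gaussian location mixtures. Nguyen [10] studies which densities can be approximated in KL divergence.

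We know of no earlier two-sided characterization that applies to each individual posterior and each $K$ in a class as general as the one treated here.

#### 1.5.3 Tame Geometry

Counting adapted boxes is a familiar principle in spectral theory [11] and convex geometry [12]. Katz and Rogers [13] combine semialgebraic selection, bounded multiplicity and the polynomial dependence of a Jacobian on time to bound the compression of tubes. Lemma B.1 uses their idea. It adds a second application of the area formula, in one more dimension, to obtain closeness in total variation.

### 1.6 Organization

Section 2 states the volume law, and Section 3 treats small noise. Section 4 concerns the Kalman methodology. Section 5 works out two model problems, and Section 6 concludes. The proofs of the general results are in the appendices.

## 2. The Volume Law

### 2.1 Tame Families

A set or map is *definable* if it has a first-order description using real constants, arithmetic, inequalities, the exponential function, and analytic functions restricted to compact boxes. This is the o-minimal structure $\mathbb R_{\rm an,exp}$. We use three standard facts [14, 15].

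- **(O1)** First-order constructions preserve definability. A definable family of nonempty sets has a definable selection.
- **(O2)** The members of a definable family of sets have a uniformly bounded number of connected components.
- **(O3)** A definable map on $\mathbb R^n$ is $C^2$ on an open set whose complement is Lebesgue null.

Let $p:\mathbb R^n\times\mathbb R^d\to[0,\infty)$ be definable. The associated *tame family* consists of the densities $p(a,\cdot)/\int p(a,\cdot)$, for all $a$ for which the integral is positive and finite. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $p$.

If $\mathcal G$ is definable, the posteriors (1) form one tame family as $y,\Sigma_{\rm obs},r_0,\Sigma_0$ vary. This covers every forward model computed by a bounded number of exact arithmetic operations, comparisons, exponentials and logarithms. It also covers every analytic $\mathcal G$, once the prior is restricted to a box.

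### 2.2 Local Mass

Call an invertible matrix $L$ *admissible at* $\theta$ if $\pi(\theta)>0$ and
$$
e^{-1}\le \pi(\theta+Lz)/\pi(\theta)\le e\qquad\text{for all }|z|\le1 .
$$
Define the *cell volume* and the *local mass* by
$$
\omega(\theta)=\sup\{|\det L|: L\text{ admissible at }\theta\},\qquad q(\theta)=\pi(\theta)\omega(\theta),
$$
with $\sup\emptyset=0$. The local mass is affine invariant and is bounded in terms of $d$. By (O3), it is positive $\pi$-almost everywhere.

The number of cells in a region $A$ is $\int_A d\theta/\omega=\int_A\pi/q$. For real $K>0$, set
$$
P(K)=\sup\Big\{\int f:\ 0\le f\le\pi,\ \int \frac fq\le K\Big\}.
$$
The supremum is obtained by keeping the part of the posterior where $q$ is largest. From the definition,
$$
\pi(q\ge1/K)\le P(K)\le\pi(q>t)+tK\qquad\text{for all }t>0. \tag{2}
$$

### 2.3 Main Results

**Theorem 1.** *For every tame family there is $C$ such that, for every member $\pi$, every integer $K\ge1$ and every $\eta\in(0,1)$,*
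$$
1-P\big(C\eta^{-d-2}K\big)-\eta\ \le\ \mathrm{TV}_K\ \le\ 1-P\big(\eta^{d+2}K/C\big)+\eta, \tag{3}
$$
$$
\mathrm{KL}_K\ge-\log P(K)-C. \tag{4}
$$
*Both lower bounds also hold for mixtures of $K$ arbitrary log-concave densities.*

Up to these constants, Gaussians are therefore as efficient as any log-concave components.

The reverse KL divergence is sensitive to the tails of the components. For polynomials these can be controlled, and (4) is sharp.

**Theorem 2.** *Let $\pi\propto e^{-\Phi}$ be a probability density on $\mathbb R^d$, where $\Phi$ is a polynomial of degree at most $D$. There is $C=C(d,D)$ such that*
$$
\big|\mathrm{KL}_K+\log P(K)\big|\le C\qquad\text{for every integer }K\ge1. \tag{5}
$$
*Moreover, if $0<\eta\le1/8$ and $P(\eta^{d+2}K/C)\ge1-\eta$, then $\mathrm{KL}_K\le C\sqrt\eta$.*

The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

**Remark 1.** Some restriction on $\pi$ is necessary. Deleting a dense open set of tiny mass makes $q$ vanish identically, but barely changes $\mathrm{TV}_K$. ◊

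**Remark 2.** GMKI approximates the Fisher–Rao gradient flow $\rho_t\propto\rho_0^{e^{-t}}\pi^{1-e^{-t}}$. For Gaussian $\rho_0$ and definable $\mathcal G$, these densities form a tame family with $t$ as a further parameter. Theorem 1 thus gives the number of components needed along the whole flow, with constants independent of time. ◊

### 2.4 The Construction

The upper bounds come from one random mixture. Choose a definable matrix field $L(\theta)$ that is admissible wherever $\omega>0$ and is zero elsewhere. Put $q_L=\pi|\det L|$. By (O1), there is such a field, definable uniformly over the family, with $q_L\ge q/2$.

Choose $\delta\in(0,1]$ and $0\le f\le\pi$ with $V=\int f/q_L\in(0,\infty)$. Draw $\theta_1,\dots,\theta_K$ independently from the density $f/(Vq_L)$, and set
$$
\hat\rho=\sum_{k=1}^K\frac{Vq_L(\theta_k)}K\,\mathcal N\big(\theta_k,\delta^2L(\theta_k)L(\theta_k)^T\big). \tag{6}
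$$
The approximation is $\hat\rho$ divided by its total mass.

## 3. The Small-Noise Limit

Fix $\mathcal G$, $y$ and the prior. Let $\pi_\sigma$ be the posterior (1) with $\Sigma_{\rm obs}=\sigma^2I$, and let $K_\varepsilon(\sigma)$ be the least $K$ with $\mathrm{TV}_K\le\varepsilon$. We assume the following.

- **(A1)** $\mathcal G$ is real analytic. The set $M=\mathcal G^{-1}(y)$ is a nonempty analytic submanifold of dimension $r<d$, and $\ker D\mathcal G(p)=T_pM$ for $p\in M$.
- **(A2)** The measures $\pi_\sigma$ are tight as $\sigma\to0$.

Condition (A2) holds, for example, if (A1) holds and $|\mathcal G-y|$ is bounded away from zero near infinity.

At $p\in M$, choose affine coordinates $(t,u)\in\mathbb R^r\times\mathbb R^{d-r}$, centered at $p$, in which $M$ is locally a graph $u=\varphi(t)$ with $\varphi(0)=0$ and $D\varphi(0)=0$. A basis $e$ of $\mathbb R^r$ and weights $a\in[0,1]^r$ are *feasible* if
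$$
a\cdot\alpha\ge1\quad\text{for every multi-index }\alpha\text{ with }\partial_e^\alpha\varphi(0)\ne0 .
$$
Define
$$
\beta(p)=\min\{a_1+\dots+a_r:\ (e,a)\text{ feasible}\}.
$$
Feasibility says that $M$ is flat to accuracy $\sigma$ over a box with sides of order $\sigma^{a_i}$. Appendix C shows that the minimum is attained and does not depend on the coordinates.

**Theorem 3.** *Assume (A1) and (A2). Then $\pi_\sigma$ converges weakly to a probability measure $\mu$ on $M$ with positive density. On each connected component of $M$, the function $\beta$ is almost everywhere equal to its maximum, which is rational. If $\mu(\beta>b)<\varepsilon<\mu(\beta\ge b)$, then*
$$
K_\varepsilon(\sigma)\asymp\sigma^{-b}\qquad(\sigma\to0),
$$
*with constants depending on the inverse problem and on $\varepsilon$. In particular, if $M$ is connected, then $K_\varepsilon(\sigma)\asymp\sigma^{-\beta_M}$ for every $\varepsilon\in(0,1)$, where $\beta_M=\max_M\beta$.*

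To describe the exponent, let $\mathrm{II}_p$ be the second fundamental form. Its *noncommutative rank* (see [16]) is
$$
n(p)=2r-\max\{\dim U+\dim W:\ U,W\subset T_pM\text{ subspaces},\ \mathrm{II}_p(U,W)=0\}.
$$

**Proposition 4.** *Assume (A1), and fix a connected component of $M$. On it, let $\beta_M=\max\beta$ and $n=\max n(p)$. Let $\varrho$ be the largest rank of $\langle\lambda,\mathrm{II}_p\rangle$ over its points $p$ and normal vectors $\lambda$. Then*
$$
\frac\varrho2\le\frac n2\le\beta_M\le\min\Big\{\varrho,\ \frac r3+\frac n6\Big\}.
$$
*For a hypersurface, $\beta_M=\varrho/2$.*

For connected $M$, a bounded number of components therefore suffices exactly when $M$ is an affine subspace. The exponent takes its largest value $r/2$ exactly when the noncommutative rank is full. In every case it is within a factor of two of $\varrho$, however many directions the data leave undetermined.

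## 4. Kalman Methodology and Curvature

At an equilibrium of the GMKI covariance equation without interaction between components, the covariance has the form
$$
\Gamma=(\Sigma_0^{-1}+J^TJ)^{-1},\qquad J\in\mathbb R^{N_y\times d}. \tag{7}
$$
Here $J$ is the statistical linearization of $\mathcal G/\sigma$ [1, Sections 3 and 5]. Adding more components of this form does not overcome curvature.

**Proposition 5.** *Assume (A1), (A2) and $r=d-N_y\ge1$. Suppose that no connected component of $M$ is an affine subspace. Let $\rho_\sigma$ be any Gaussian mixtures whose covariances all have the form (7), with arbitrary matrices $J$. Then $\frac12\|\rho_\sigma-\pi_\sigma\|_1\to1$ as $\sigma\to0$.*

Now let $\mathcal G$ be polynomial, and let $\zeta$ be a standard complex Gaussian vector, so that $\mathbb E\zeta\zeta^*=I$. For positive definite $\Gamma$, define
$$
Q_\theta(\Gamma)=\mathbb E\big|F(\theta+\Gamma^{1/2}\zeta)-F(\theta)\big|^2=\sum_{j\ge1}\frac1{j!}\big\|D^jF(\theta)\circ\Gamma^{1/2}\big\|_{\rm HS}^2 .
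$$
In the last expression, $\Gamma^{1/2}$ acts on each of the $j$ arguments. The middle expression uses only values of $F$. For a polynomial, the values at complex points follow from real ones by interpolation.

Consider the flow
$$
\dot\Gamma=\Gamma-\Gamma\,\nabla Q_\theta(\Gamma)\,\Gamma,\qquad
\nabla Q_\theta(\Gamma)=DF^TDF+\sum_iD^2F_i\,\Gamma\,D^2F_i+\cdots. \tag{8}
$$
Keeping only the first term of $\nabla Q_\theta$ gives the linearized Kalman covariance equation, whose equilibrium has the form (7).

**Proposition 6.** *Let $\mathcal G$ be polynomial of degree at most $D$, and fix $\theta$. From every positive definite initial value, (8) converges to the same matrix $\Gamma_*(\theta)$. The matrix*
$$
L_*(\theta)=\frac{\Gamma_*(\theta)^{1/2}}{4\sqrt d\,(1+|F(\theta)|)}
$$
*is admissible, and $|\det L_*(\theta)|\ge c\,(1+|F(\theta)|)^{-2d}\,\omega(\theta)$ with $c=c(d,N_y,D)>0$.*

The field $L_*$ is definable, so it can be used in (6). On $\{|F|\le R\}$ it costs at most a factor $C(1+R)^{2d}$ in $K$. Under (A1) and (A2), $|F|$ is bounded in probability by Appendix C.3. For polynomial forward maps, these covariances therefore attain the optimal order in Theorem 3. Both propositions are proved in Appendix D.

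## 5. Model Problems

### 5.1 Circle and Spheres

Let $\Phi=(1-|\theta|^2)^2/(2\sigma^2)$ with $\sigma\le1/3$. The case $d=2$, $\sigma=0.3$ is the example in [1, Appendix E]. The normalizing constant has order $\sigma$.

If $L$ is admissible at $\theta$, then $\big|1-|\theta+Lz|^2\big|\le h$ for $|z|\le1$, where $h=\sigma\sqrt{2\Phi(\theta)+2}$. Taking even and odd parts in $z$ gives $\|L\|^2\le2h$ and $|L^T\theta|\le h$. Hence $|\det L|\le Ch^{(d+1)/2}$. For $h\le1/2$ this uses $|\theta|^2\ge1/2$, and otherwise it uses only the bound on $\|L\|$. It follows that $q\le C\sigma^{(d-1)/2}$ everywhere.

On $\{\Phi\le1\}$, which has mass at least $c$, the ellipsoid with radial semi-axis $c\sigma$ and tangential semi-axes $c\sqrt\sigma$ is admissible. So $P(K)\asymp\min\{1,K\sigma^{(d-1)/2}\}$. Theorem 2 gives
$$
\mathrm{KL}_K=\log_+\big(\sigma^{-(d-1)/2}/K\big)+O(1),
$$
uniformly in $K$ and $\sigma$. No change of update rule can make a bounded number of components accurate here as $\sigma\to0$.

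### 5.2 A Singular Solution Set

Let $\mathcal G(\theta)=\theta_1(\theta_2-\theta_1^2)$, with $y=0$, noise level $\sigma$ and a standard Gaussian prior on $\mathbb R^2$. The solution set is a line crossing a parabola. We claim that
$$
\lim_{\sigma\to0}\mathrm{TV}_{\lceil\sigma^{-\kappa}\rceil}=\frac{1-2\kappa}3,\qquad 0<\kappa<\tfrac12. \tag{9}
$$

Put $x=\theta_1$ and $v=\theta_2-\theta_1^2$. Given $x$, the variable $v$ is Gaussian with variance $\sigma^2/(\sigma^2+x^2)$ and mean $-x^2\sigma^2/(\sigma^2+x^2)$. Integrating out $v$ leaves a constant multiple of
$$
\frac{\sigma}{\sqrt{\sigma^2+x^2}}\exp\Big(-\frac{x^2}2-\frac{x^6}{2(\sigma^2+x^2)}\Big).
$$
Thus the normalizing constant has order $\sigma\log(1/\sigma)$, and $\Phi_R$ is bounded in probability. Also, $\xi=\log|x|/\log\sigma$ converges in law to the uniform distribution on $[0,1]$. Consider a point where $\Phi_R$ is bounded.

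If $1/3<\xi<1$, the box $|\Delta\theta_1|\le c|x|$, $|\Delta\theta_2|\le c\sigma/|x|$ contains an admissible ellipse. Hence $\omega\ge c\sigma$, and $q=\sigma^{o(1)}$.

If $0<\xi<1/3$, the region
$$
|\Delta\theta_1|\le c\sqrt{\sigma/|x|},\qquad|\Delta\theta_2-2x\Delta\theta_1|\le c\sigma/|x|
$$
gives $\omega\ge c(\sigma/|x|)^{3/2}$. Conversely, $|\mathcal G|\le C\sigma$ on any admissible ellipse. The cubic part of $\mathcal G$ then forces $|\Delta\theta_1|\le C\sigma^{1/3}\le|x|/2$. So $|v|\le C\sigma/|x|$ on the ellipse, which confines it to the displayed region with $C$ in place of $c$. Hence $q=\sigma^{(1-3\xi)/2+o(1)}$.

By (2), $P(A\sigma^{-\kappa})\to1-(1-2\kappa)/3$ for every fixed $A>0$. Applying (3) and letting $\eta\to0$ proves (9).

## 6. Conclusion

For tame posteriors, the number of Gaussians required is the volume of a credible region, measured in the largest ellipsoids on which the density is roughly constant. For polynomial log-densities, the same quantity gives the optimal variational gap for every $K$, up to an additive constant.

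Two limitations remain. We have not tracked how the constants grow with the dimension or with the complexity of the forward model. The theorems also concern the best mixture: the construction (6) draws its means from a reweighted posterior. Whether a Fisher–Rao or Kalman dynamics finds comparably good means is open.

## Appendix A. Lower Bounds

Every log-concave density is an affine image of one with mean zero and identity covariance. Such a standardized density satisfies
$$
g(z)\le C_de^{-c_d|z|} \tag{10}
$$
by [17]. Its entropy is at most that of the standard Gaussian.

For an affine bijection $\theta=m+Az$, write $\tilde\pi(z)=|\det A|\pi(\theta)$ and $\tilde q(z)=q(\theta)$. By affine invariance, $\tilde q$ is the local mass of $\tilde\pi$. Here and below, normalizing constants and auxiliary real quantities are treated as further parameters of the family. Bounds from (O2) are then uniform in them.

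### A.1 Erosion of Level Sets

**Lemma A.1.** *For every $g$ satisfying (10), every affine bijection, and all $s,t>0$,*
$$
\int_{\{\tilde\pi\ge s,\ \tilde q\le t\}}g\le C(t/s)^{1/d}.
$$

*Proof.* For $\lambda,h>0$, set $S_0=\{\lambda\le\tilde\pi<e\lambda\}$. With $e_i$ the coordinate vectors, define
$$
S_i=\{z:\ z+[-h,h]e_i\subset S_{i-1}\},\qquad 1\le i\le d .
$$
By (O1) and (O2), each $S_{i-1}$ meets each line in at most $N$ intervals, with $N$ uniform. So $S_{i-1}\setminus S_i$ meets each line parallel to $e_i$ in length at most $2Nh$. Fubini's theorem and (10) give $\int_{S_0\setminus S_d}g\le Ch$.

If $z\in S_d$, then $z+[-h,h]^d\subset S_0$. Hence $hI$ is admissible at $z$, and $\tilde q(z)\ge\lambda h^d$. Taking $h=2(t/\lambda)^{1/d}$ yields
$$
\int_{S_0\cap\{\tilde q\le t\}}g\le C(t/\lambda)^{1/d}.
$$
Sum over $\lambda=se^j$, $j\ge0$. ∎

For the rest of this appendix, let $\rho=\sum_kw_k\rho_k$ have at most $K$ log-concave components, with $w_k>0$. When treating $\rho_k$, we use the coordinates $z$ in which it becomes a standardized density $g_k$.

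### A.2 Proof of the Lower Bound in (3)

Put $f_k=w_k\rho_k\min\{1,\pi/\rho\}$. Then
$$
f_k\le\min\{w_k\rho_k,\pi\},\qquad\sum_kf_k=\min\{\rho,\pi\}.
$$
Split the following integral according to whether $\tilde\pi<s$. On that set, use $\min\{w_kg_k,s\}\le\sqrt{w_ksg_k}$. On its complement, use Lemma A.1. This gives
$$
\int_{\{q\le t\}}f_k\le C\sqrt{w_ks}+Cw_k(t/s)^{1/d}.
$$
Choose $s=c_1\eta^2w_k$, and then $t=t_k=c_2\eta^{d+2}w_k$, so that the right side is at most $\eta w_k$.

The function $f=\sum_kf_k\mathbf 1_{\{q>t_k\}}$ satisfies $0\le f\le\pi$ and
$$
\int f\ge1-\tfrac12\|\rho-\pi\|_1-\eta,\qquad\int\frac fq\le\sum_k\frac{w_k}{t_k}\le\frac{K}{c_2\eta^{d+2}} .
$$
The bound follows from the definition of $P$. ∎

### A.3 Proof of (4)

Write $P=P(K)$, $t=2P/K$ and $S=\{q>t\}$. Then $\pi(S)\le2P$. Otherwise $f=2P\pi\mathbf 1_S/\pi(S)$ would be allowed in the definition of $P(K)$ and would have mass $2P>P$.

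Consequently, $\nu=\pi\mathbf 1_S+t\sum_k\rho_k$ has total mass at most $4P$. On $S$ we have $\pi\le\nu$. Off $S$, in the coordinates of the $k$th component,
$$
\log(\pi/\nu)\le\log_+(\tilde\pi/t)-\log g_k .
$$
Lemma A.1 gives
$$
\int_{\{\tilde q\le t\}}g_k\log_+(\tilde\pi/t)\le\int_0^\infty Ce^{-s/d}\,ds\le C .
$$
The entropy of $g_k$ is also bounded above. Hence $\int\rho_k\log(\pi/\nu)\le C$ for every $k$. By Jensen's inequality,
$$
\mathrm{KL}[\rho\Vert\pi]=\int\rho\log\frac\rho\nu-\int\rho\log\frac\pi\nu\ge-\log(4P)-C.\qquad∎
$$

## Appendix B. Upper Bounds

### B.1 Stability Under Tame Displacements

**Lemma B.1.** *Let $\pi$ belong to a tame family, and let $v:\mathbb R^d\to\mathbb R^d$ belong to a definable family. Put $T_t=\mathrm{id}+tv$. Suppose that*
$$
\pi(T_t\theta)\ge\pi(\theta)/e\qquad\text{for all }\theta\text{ and all }t\in[0,1].
$$
*Then $\|(T_\delta)_\#\pi-\pi\|\le C\delta$ for all $\delta>0$, in the total variation norm. The constant depends only on the two families.*

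*Proof.* We may assume $\delta\le1$.

*Step 1: cutoff.* Let $O$ be the open set of points near which $\pi$ is positive and both $\pi$ and $v$ are $C^2$. It is definable uniformly over the families, and $\pi(O)=1$. For $\tau>0$, set
$$
h(\theta)=\min\{\operatorname{dist}(\theta,O^c),(1+|\theta|)^{-1}\},\qquad g=\pi\min\{1,(h/\tau-1)_+\}.
$$
The function $g$ is definable, Lipschitz and compactly supported in $O$. It converges to $\pi$ in $L^1$ as $\tau\to0$.

Almost everywhere on $O$, define
$$
J_t=\det(I+tDv),\qquad b_t=\nabla g\cdot\operatorname{adj}(I+tDv)\,v .
$$
For fixed $\theta$, both are polynomials in $t$ of degree at most $d$.

*Step 2: two applications of the area formula.* A point near which a map is a $C^1$ diffeomorphism is isolated in its fiber. By (O2), each fiber of the maps below contains at most $N$ such points, with $N$ independent of $\tau$, $t$, $\pi$ and $v$. By (O3), the other points contribute nothing to the integral of the absolute Jacobian.

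The area formula for $T_t$ gives
$$
\int g|J_t|\le e\int_O\pi(T_t\theta)|J_t(\theta)|\,d\theta\le eN,\qquad0\le t\le1. \tag{11}
$$
Next consider the map $(\theta,t)\mapsto(T_t\theta,g(\theta))$ from $O\times(0,1)$ to $\mathbb R^{d+1}$. Its Jacobian is
$$
\det\begin{pmatrix}I+tDv&v\\ \nabla g^T&0\end{pmatrix}=-b_t .
$$
Since $g(\theta)\le e\pi(T_t\theta)$, its image lies in $\{(x,s):0\le s\le e\pi(x)\}$, which has volume $e$. Hence
$$
\int_0^1\!\!\int_O|b_t|\,d\theta\,dt\le eN. \tag{12}
$$

*Step 3: polynomial dependence on time.* For polynomials $p$ of degree at most $d$, equivalence of norms gives $\sup_{[0,1]}(|p|+|p'|)\le C_d\int_0^1|p|$. Apply this at each $\theta$ and integrate. From (11) and (12) we obtain
$$
\int g\,|J_\delta-1|\le C\delta,\qquad\sup_{0\le t\le1}\int_O|b_t|\le C. \tag{13}
$$

*Step 4: conclusion.* Let $\psi\in C_c^\infty(\mathbb R^d)$ with $|\psi|\le1$. The columns of $\operatorname{adj}(DT_t)$ are divergence free, by Piola's identity. Therefore, on $O$,
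$$
\partial_t\big[\psi(T_t)J_t\big]=\operatorname{div}\big[\psi(T_t)\operatorname{adj}(DT_t)\,v\big].
$$
Multiply by $g$, integrate by parts, and integrate in time:
$$
\int g\,\psi(T_\delta)J_\delta-\int g\psi=-\int_0^\delta\!\!\int_O\psi(T_t)\,b_t\,d\theta\,dt .
$$
By (13), $\big|\int g\,(\psi(T_\delta)-\psi)\big|\le C\delta$. Let $\tau\to0$ and take the supremum over $\psi$. ∎

### B.2 Proof of the Upper Bound in (3)

We use the notation of Section 2.4. Let $\gamma$ be the standard Gaussian density and $Z\sim\gamma$. Set
$$
\mathcal N_\theta=\mathcal N(\theta,\delta^2L(\theta)L(\theta)^T),\qquad\rho_f=\int\mathcal N_\theta f(\theta)\,d\theta,\qquad a=\frac V{K\delta^d}.
$$
Then $\mathbb E\hat\rho=\rho_f$. Also $\rho_f=\mathbb E\,(T^Z)_\#f$, where $T^z\theta=\theta+\delta L(\theta)z$.

Apply Lemma B.1 with $v=Lz/|z|$ and step $\delta|z|$, and average over $z$. This gives
$$
\|\rho_\pi-\pi\|_1\le C\delta. \tag{14}
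$$

The sampling error is estimated by Maurey's empirical method. Let $Y_k$ be the $k$th summand in (6). At $x=\theta_k+\delta L(\theta_k)z$,
$$
Y_k(x)=a\,\pi(\theta_k)\gamma(z). \tag{15}
$$
Let $Y_k'$ be the restriction of $Y_k$ to $|z|\le1/\delta$. Admissibility gives $Y_k'\le ea\pi$, so $\operatorname{Var}\sum_kY_k'(x)\le ea\,\pi(x)\rho_f(x)$. The discarded parts have expected total mass at most $\mathbb P(|Z|>1/\delta)\le d\delta^2$. Since $\int\sqrt{\pi\rho_f}\le1$,
$$
\mathbb E\|\hat\rho-\rho_f\|_1\le\sqrt{ea}+2d\delta^2. \tag{16}
$$

Take $\delta=c\eta$ and $V\le c'\eta^{d+2}K$. Choose $c$, and then $c'$, so that the right sides of (14) and (16) are at most $\eta/4$ and $\eta/16$. With probability at least $3/4$ we then have $\|\hat\rho-\rho_f\|_1\le\eta/4$. On this event, since $\rho_f\le\rho_\pi$,
$$
\int\min\{\hat\rho,\pi\}\ge\int f-\frac\eta2,\qquad\Big|W-\int f\Big|\le\frac\eta4,\qquad\text{where }W=\int\hat\rho .
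$$
Therefore $\rho=\hat\rho/W$ satisfies
$$
\tfrac12\|\rho-\pi\|_1\le1-\int f+\eta. \tag{17}
$$
Finally, choose $L$ with $q_L\ge q/2$, so that $V\le2\int f/q$, and optimize over $f$. ∎

### B.3 Proof of Theorem 2

The densities in Theorem 2 form one tame family, with the coefficients of $\Phi$ as parameters. So (4) gives the lower bound in (5).

Let $\ell(s)=\log^2(e+s)$ for $s\ge0$. This function is increasing, concave and subadditive, and $s\ell(s)$ is convex.

**Lemma B.2.** *In the setting of Theorem 2, if $a\le2$, then $\mathbb E\int\hat\rho\,\ell(\hat\rho/\pi)\le C\int f$.*

*Proof.* The polynomial $z\mapsto\Phi(\theta+L(\theta)z)-\Phi(\theta)$ is bounded by one on the unit ball. Its coefficients are therefore bounded, and
$$
|\Phi(T^z\theta)-\Phi(\theta)|\le C(1+|z|)^D. \tag{18}
$$

We separate each summand from the others, as in the soft covering argument of [18]. Subadditivity, independence and Jensen's inequality give
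$$
\mathbb E\int\hat\rho\,\ell(\hat\rho/\pi)\le\sum_k\mathbb E\int Y_k\,\ell(Y_k/\pi)+\int\rho_f\,\ell(\rho_f/\pi).
$$
By (15), the first term equals $\int f(\theta)\,\mathbb E\,\ell\big(a\gamma(Z)\pi(\theta)/\pi(T^Z\theta)\big)\,d\theta$. By (18), it is at most $C\int f$.

For the second term, let $J(\theta,z)=\det D_\theta T^z$. For almost every $\theta$, this is a polynomial in $z$ of degree at most $d$ with $J(\theta,0)=1$. Its $L^2(\gamma)$ norm is thus at least $c_d$. The Carbery–Wright inequality [19] states that a nonzero polynomial $p$ of degree at most $d$ satisfies
$$
\mathbb P\big(|p(Z)|\le s\|p\|_{L^2(\gamma)}\big)\le Cd\,s^{1/d}.
$$
It follows that
$$
\mathbb E\log_+^2\big(1/|J(\theta,Z)|\big)\le C. \tag{19}
$$

For almost every $z$, the Jacobian is nonzero almost everywhere. The measure $(T^z)_\#f$ then has density $\sum f(\theta)/|J(\theta,z)|$ at $x$, where the sum runs over the regular preimages of $x$. By (O2), there are at most $N$ of these.

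Convexity of $s\ell(s)$ gives $(\sum s_i)\,\ell(\sum s_i)\le\sum s_i\,\ell(Ns_i)$ for at most $N$ nonnegative numbers. Apply Jensen's inequality in $z$, then this bound, and then the change of variables formula:
$$
\int\rho_f\,\ell(\rho_f/\pi)\le\int f(\theta)\,\mathbb E\,\ell\Big(\frac{N\pi(\theta)}{|J(\theta,Z)|\,\pi(T^Z\theta)}\Big)d\theta .
$$
By (18) and (19), the right side is at most $C\int f$. ∎

*Upper bound in (5).* Take $\delta=1$, $q_L\ge q/2$, and any $f$ allowed in the definition of $P(K)$ with $m=\int f>0$. Then $a\le2$ and $\mathbb EW=m$. By Lemma B.2 and convexity of $s\log s$,
$$
\mathbb E\big[W\,\mathrm{KL}[\hat\rho/W\Vert\pi]\big]=\mathbb E\int\hat\rho\log\frac{\hat\rho}\pi-\mathbb E[W\log W]\le(C-\log m)\,\mathbb EW .
$$
Some realization therefore has $\mathrm{KL}[\hat\rho/W\Vert\pi]\le C-\log m$. Let $m$ tend to $P(K)$.

*The last assertion.* Use the parameters of Appendix B.2 with $\int f\ge1-2\eta$. By (17), Lemma B.2 and Markov's inequality, some realization satisfies
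$$
\tfrac12\|\rho-\pi\|_1\le3\eta,\qquad W\ge\tfrac12,\qquad\int\rho\,\ell(\rho/\pi)\le C .
$$
For $s\ge1$ we have $s\log s\le(s-1)(1+\log s)\le2(s-1)\sqrt{\ell(s)}$. The Cauchy–Schwarz inequality now gives
$$
\mathrm{KL}[\rho\Vert\pi]\le2\int(\rho-\pi)_+\sqrt{\ell(\rho/\pi)}\le C\sqrt\eta.\qquad∎
$$

## Appendix C. The Small-Noise Limit

Constants in this appendix may depend on the fixed inverse problem.

A pair $(e,a)$ defines the filtration $\mathcal V_s=\operatorname{span}\{e_i:a_i\le s\}$. By multilinearity, it is feasible exactly when
$$
D^j\varphi(0)(\mathcal V_{s_1},\dots,\mathcal V_{s_j})=0\quad\text{whenever }j\ge2\text{ and }s_1+\dots+s_j<1. \tag{20}
$$
So we may restrict to orthonormal bases. The feasible pairs then form a nonempty compact set, and the minimum $\beta(p)$ is attained.

For a fixed basis, the set $\{\alpha:\partial^\alpha_e\varphi(0)\ne0\}$ has finitely many minimal elements, by Dickson's lemma. The optimal weights thus solve a finite linear program with integer coefficients, and can be taken rational.

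### C.1 Cell Volumes

**Lemma C.1.** *Fix $p\in M$, coordinates $(t,u)$ as in Section 3, and $R>0$. For small $\sigma$, uniformly over $\theta=(0,u_0)$ with $|u_0|\le R\sigma$,*
$$
\omega_\sigma(\theta)\asymp\sigma^{d-r+\beta(p)}.
$$
*The ellipsoids giving the lower bound can be taken inside any fixed neighborhood of $p$.*

Taking $u_0=0$ shows that $\beta(p)$ does not depend on the coordinates.

*Proof.* By (A1), near $p$ we can write $\mathcal G-y=B(t,u)(u-\varphi(t))$, with $B$ smooth and $B(0,0)$ injective.

*Lower bound.* Take an optimal pair $(e,a)$. In the basis $e$, consider the box $|t_i|\le\tau\sigma^{a_i}$, $|u-u_0|\le\tau\sigma$, for small fixed $\tau$. Feasibility and absolute convergence of the Taylor series give $|\varphi|\le C\tau\sigma$ on this box. So $(\mathcal G-y)/\sigma$ is bounded there and varies by $O(\tau)$. The prior term also varies by $O(\tau)$. For small $\tau$, the inscribed ellipsoid is admissible.

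*Upper bound.* By continuity and compactness of the orthogonal group, there are a neighborhood $\mathcal U$ of $t=0$, a constant $c>0$, and finitely many bases $e'$ with the following property. For each orthonormal basis $e$, there is one such $e'$ for which, for every minimal $\alpha$ with $\partial_{e'}^\alpha\varphi(0)\ne0$, some coordinate of $\partial^\alpha_e\varphi$ has modulus at least $c$ throughout $\mathcal U$.

Let $E$ be an admissible ellipsoid at $\theta$. Then $\Phi_R\le C$ on $E$, so the prior term bounds its diameter. Shrink $E$ by a fixed factor, so that it lies in a small neighborhood of $p$ that projects into $\mathcal U$. On $E$ we now have $|u-\varphi(t)|\le C\sigma$.

Let $E'$ be the projection of $E$ to the $t$ variables, with orthonormal axes $e_i$ and semi-axes $l_i\le1$. The centers of the sections of $E$ over $E'$ form the graph of an affine map $\Lambda$. Hence
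$$
|\varphi-\Lambda|\le C\sigma\ \text{ on }E',\qquad\operatorname{vol}E\le C\sigma^{d-r}\prod_il_i .
$$

Take the basis $e'$ associated with $e$, and one of its minimal multi-indices $\alpha$. Apply to $\varphi-\Lambda$ the mixed finite difference of order $\alpha$ at $0$, with steps $l_ie_i/|\alpha|$. Its nodes lie in $E'$, and it annihilates $\Lambda$ because $|\alpha|\ge2$. The mean value theorem gives $l^\alpha\le C_1\sigma$, with a uniform $C_1\ge1$.

Consequently the weights $a_i=\min\{1,\log(l_i/C_1)/\log\sigma\}$ are feasible for $e'$. Since $l_i\le C_1\sigma^{a_i}$, we get $\prod_il_i\le C_1^r\sigma^{\beta(p)}$. ∎

### C.2 The Exponent Is Constant Almost Everywhere

We first show that allowing complex bases does not lower $\beta(p)$. This is a version of Kempf's rationality argument [20].

If a complex filtration $\mathcal V$ satisfies (20), so does its conjugate $\overline{\mathcal V}$. Any two filtrations have a common adapted basis. In such a basis they have feasible weights $a$ and $a'$ with equal sums. The average $(a+a')/2$ is feasible, and its filtration is
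$$
s\mapsto\sum_{s_1+s_2\le2s}\mathcal V_{s_1}\cap\overline{\mathcal V}_{s_2}.
$$
This is invariant under conjugation, so it has a real adapted basis.

Now work in one connected graph chart $u=\varphi(t)$. At the point over $t$, feasibility is (20) for the tensors $D^j\varphi(t)$. For fixed weights $a$, let $Z_a$ be the set of $t$ at which $a$ is feasible for some complex basis.

The complex flag variety is projective. For each $m$, the existence of a flag satisfying (20) for $j\le m$ is therefore a Zariski-closed condition on $(D^2\varphi(t),\dots,D^m\varphi(t))$. By compactness of the flag variety, $Z_a$ is the intersection of the resulting sets over $m$. It is thus a common zero set of real analytic functions, so it is either the whole chart or a null set.

Discard the null sets $Z_a$ with $a$ rational. At each remaining point, $\beta$ equals the least $\sum a_i$ among rational $a$ for which $Z_a$ is the whole chart. At the discarded points, $\beta$ is no larger. The generic values agree on overlapping charts, and hence throughout each connected component.

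### C.3 Proof of Theorem 3

We apply Laplace's method on a manifold, as in [21]. On compact sets, (A1) gives $|\mathcal G-y|\ge c\operatorname{dist}(\cdot,M)$. Write $\theta=p+\sigma\nu$ in tubular coordinates. Dominated convergence on compact sets, together with (A2), shows two things. The normalizing constant has order $\sigma^{d-r}$. The law of $(p,\nu)$ converges in total variation to the probability measure on the normal bundle with density proportional to
$$
\mathcal N(p;r_0,\Sigma_0)\exp\big(-\tfrac12|D\mathcal G(p)\nu|^2\big).
$$
Its marginal on $M$ is $\mu$. It also follows that $|F|$ is bounded in probability.

Fix a small $\eta>0$. Choose a cube $\mathcal Q$ with $\mu(\partial\mathcal Q)=0$ and $\pi_\sigma(\mathcal Q)\ge1-\eta$ for small $\sigma$. Conditioning on $\mathcal Q$ changes $\mathrm{TV}_K$ by at most $\eta$, and it produces a tame family with parameter $\sigma$. Let $q$ and $P$ refer to this family.

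For fixed $(p,\nu)$ with $p$ in the interior of $\mathcal Q$, the density at $p+\sigma\nu$ has order $\sigma^{r-d}$. Lemma C.1 then gives $q(p+\sigma\nu)\asymp\sigma^{\beta(p)}$. Because the law of $(p,\nu)$ converges in total variation, both $q/\sigma^{\beta(p)}$ and its reciprocal are bounded in probability.

Suppose $\mu(\beta>b)<\varepsilon<\mu(\beta\ge b)$, and take $\eta$ small compared with both gaps. For suitable $c,C$ and small $\sigma$, the set $\{q\ge c\sigma^b\}$ has mass at least $1-\varepsilon+2\eta$, and the set $\{q>C\sigma^b\}$ has mass at most $1-\varepsilon-4\eta$. By (2),
$$
P(\sigma^{-b}/c)\ge1-\varepsilon+2\eta,\qquad P(\eta\sigma^{-b}/C)\le1-\varepsilon-3\eta .
$$
Apply (3) and remove the conditioning. This gives $\mathrm{TV}_K\le\varepsilon$ for $K\ge C'\sigma^{-b}$, and $\mathrm{TV}_K>\varepsilon$ for $K\le c'\sigma^{-b}$. ∎

### C.4 Proof of Proposition 4

*Lower bounds.* If $\mathrm{II}_p(U,W)=0$, each form $\langle\lambda,\mathrm{II}_p\rangle$ has rank at most $2r-\dim U-\dim W$. Hence $\varrho\le n$.

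Let $(e,a)$ be feasible and $s\in(0,1)$. The spaces $U=\operatorname{span}\{e_i:a_i<s\}$ and $W=\operatorname{span}\{e_i:a_i\le1-s\}$ satisfy $\mathrm{II}_p(U,W)=0$. Integrating their dimensions over $s$ gives $2\sum_i(1-a_i)\le2r-n(p)$. So $\beta(p)\ge n(p)/2$.

*The bound $r/3+n/6$.* Take $U,W$ attaining the maximum in the definition of $n(p)$. By symmetry of $\mathrm{II}_p$, we may replace them by $U\cap W$ and $U+W$, and so assume $U\subset W$. Give weight $1/3$ to a basis of $U$, weight $1/2$ to its extension to $W$, and weight $2/3$ to the remaining vectors. Every nonzero quadratic term has weight at least one, as does every term of higher degree. The weights sum to $r/3+n(p)/6$.

*The bound $\varrho$.* In a graph chart, choose $\lambda$ and an open set on which $\psi=\lambda\cdot\varphi$ has Hessian of rank $\varrho$. Let $\mathcal K=\ker D^2\psi$. We recall the classical argument [22] that $\mathcal K$ has affine leaves.

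Let $X,Y$ be vector fields in $\mathcal K$, and let $w$ be a constant vector. Differentiating $D^2\psi(X,Y)=0$ along $w$ gives $D^3\psi(X,Y,w)=0$. Differentiating $D^2\psi(X,w)=0$ along $Y$ then gives $\partial_YX\in\mathcal K$. So $\mathcal K$ is integrable, and its leaves are open subsets of affine subspaces.

For any $\lambda'$ and $s$, the rank of $D^2\psi+sD^2(\lambda'\cdot\varphi)$ is at most $\varrho$. Expanding the Schur complement to first order in $s$ shows that $D^2(\lambda'\cdot\varphi)$ vanishes on $\mathcal K\times\mathcal K$. Thus $\varphi$ is affine on each leaf. Weight $0$ on $\mathcal K$ and weight $1$ on a complement are therefore feasible. This gives $\beta\le\varrho$ on an open set, and Appendix C.2 gives $\beta_M\le\varrho$.

For a hypersurface, $D\varphi$ is constant on each leaf. Every nonzero Taylor term of degree at least two then has degree at least two in the complement. So weight $1/2$ on the complement suffices, and $\beta_M=\varrho/2$. ∎

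## Appendix D. Kalman Covariances and Their Correction

### D.1 Proof of Proposition 5

By a linear change of variables, assume $\Sigma_0=I$. A covariance of the form (7) is the identity on $\ker J$, which has dimension at least $r$. Each component is therefore an average of unit-covariance Gaussians supported on affine $r$-planes.

Fix a cube $\mathcal Q$, and let $A_s=\{\theta\in\mathcal Q:|\mathcal G(\theta)-y|\le s\}$. Then
$$
\rho_\sigma(A_s)\le\sup_\Pi\operatorname{vol}_r(\Pi\cap A_s),
$$
where $\Pi$ ranges over affine $r$-planes.

The right side tends to zero with $s$. Otherwise, compactness of the set of planes meeting $\mathcal Q$ and the reverse Fatou lemma would give a plane with $\operatorname{vol}_r(\Pi\cap M)>0$. Analyticity would force $\Pi\subset M$, so $\Pi$ would be a connected component of $M$.

On the other hand, for fixed $s>0$, $\liminf_{\sigma\to0}\pi_\sigma(A_s)\ge\mu(\operatorname{int}\mathcal Q)$. Choose $\mathcal Q$ large and then $s$ small. ∎

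### D.2 Proof of Proposition 6

Equation (8) is the gradient flow of
$$
\Psi(\Gamma)=Q_\theta(\Gamma)-\log\det\Gamma
$$
for the metric $\operatorname{tr}(\Gamma^{-1}\dot\Gamma\,\Gamma^{-1}\dot\Gamma)$, which is a multiple of the Fisher–Rao metric. The prior block of $F$ gives $Q_\theta(\Gamma)\ge\operatorname{tr}(\Sigma_0^{-1}\Gamma)$. Hence $\Psi$ has compact sublevel sets.

Convexity follows by the argument of Kempf and Ness [23]. Every nonconstant geodesic has the form $\Gamma_s=A\,e^{s\operatorname{diag}(x)}A^T$ with $x\ne0$. Along it, $\log\det\Gamma_s$ is affine and
$$
Q_\theta(\Gamma_s)=\sum_{|\alpha|\ge1}c_\alpha e^{s\,\alpha\cdot x},\qquad c_\alpha\ge0 .
$$
The prior block makes $c_\alpha>0$ for $|\alpha|=1$. So $\Psi$ is strictly geodesically convex. It has a unique critical point $\Gamma_*$, which is its minimizer, and the flow converges to it.

Let $Q_j$ be the $j$th term of the series for $Q_\theta$. Stationarity under scaling of $\Gamma$ gives $\sum_jjQ_j(\Gamma_*)=d$, so $Q_\theta(\Gamma_*)\le d$. By the Cauchy–Schwarz inequality,
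$$
|F(\theta+\Gamma_*^{1/2}z)-F(\theta)|\le\sqrt{d\,(e^{|z|^2}-1)}\le2\sqrt d\,|z|\qquad(|z|\le1).
$$
Put $R=1+|F(\theta)|$. On the ellipsoid defined by $L_*$, the map $F$ changes by at most $1/(2R)$. Hence $\Phi_R$ changes by less than one, and $L_*$ is admissible.

Conversely, let $L$ be admissible. Then $|F(\theta+Lz)-F(\theta)|\le2R$ for $|z|\le1$. Equivalence of norms on polynomials gives $Q_\theta(LL^T)\le CR^2$, and so $Q_\theta(LL^T/R^2)\le C$. By minimality of $\Gamma_*$,
$$
-\log\det\Gamma_*\le\Psi(\Gamma_*)\le C-\log\det(LL^T/R^2).
$$
Therefore $|\det L|\le CR^d\sqrt{\det\Gamma_*}\le CR^{2d}|\det L_*|$. Take the supremum over $L$. ∎
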